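\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hO}{\widehat{\Omega}}

\begin{document}
\title{A short error analysis of randomized block Krylov estimators\\ for trace and log-determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the expectation and concentration bounds of Li and Zhu for block Krylov estimators of the trace and log-determinant. On the orthogonal complement of the Krylov space, both errors are controlled by the diagonal of a single matrix. Each diagonal entry is in turn controlled by a ratio of two chi-squared variables, so no estimate for the singular values of a random matrix is needed. The resulting bounds are stronger than the original ones.

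\medskip\noindent
\textbf{Keywords} Randomized algorithm $\cdot$ Block Krylov space $\cdot$ Trace estimator $\cdot$ Log-determinant estimator $\cdot$ Hadamard's inequality

\smallskip\noindent
\textbf{Mathematics Subject Classification} 68W20 $\cdot$ 65F40 $\cdot$ 15A15 $\cdot$ 15A45
\end{abstract}

\section{Introduction}

The quantities $\Tr(A)$ and $\log\det(I+A)$, with $A$ Hermitian positive semi-definite, are needed in inverse problems, experimental design and statistics. Often $A$ is available only through its action on vectors, and they have to be estimated.

For the trace, the classical estimator is the Monte Carlo average of Hutchinson \cite{hutchinson}; for the log-determinant, it is applied to a polynomial approximation of the logarithm \cite{han}. Saibaba, Alexanderian and Ipsen \cite{saibaba} instead compressed $A$ to a small matrix $T$ by randomized subspace iteration and used $\Tr(T)$ and $\log\det(I+T)$. Li and Zhu \cite{lizhu} replaced subspace iteration by a block Krylov method. Their main results are expectation and concentration bounds in which the power of the eigenvalue ratio becomes a Chebyshev factor. The concentration bound was recently applied to system identification by Matti et al.\ \cite{matti}.

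The proof in \cite{lizhu}, like that in \cite{saibaba}, selects a subspace of the search space, orthonormalizes a basis of it, and computes the compression of $A$. It then treats the trace by von Neumann's theorem and singular value inequalities, and the log-determinant by a separate chain of six auxiliary matrices. The probabilistic step is quoted from \cite{saibaba} and rests on estimates for the extreme singular values of Gaussian matrices.

The closest later work concerns Nystr\"om approximation. Persson and Kressner \cite{pk} bounded its error for all operator monotone functions vanishing at zero, and Persson, Meyer and Musco \cite{pmm} gave a short argument that transfers a relative trace bound to such functions. For $\log(1+x)$ these results have the form $(1+\varepsilon)\log\det(I+\Lambda_2)$, where $\Lambda_2$ holds the trailing eigenvalues. This grows linearly in $\varepsilon$, whereas the bound of \cite{lizhu} grows logarithmically, and it does not recover that bound in general (see Section \ref{sec:bounds}).

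In this paper we compress $A$ to the \emph{orthogonal complement} of the Krylov space. The orthogonality relation eliminates the dominant eigenvectors in one step, and no orthonormal basis has to be written down. Hadamard's inequality then reduces the log-determinant to the same diagonal entries that bound the trace. Thus one calculation serves both estimators, and the probabilistic analysis becomes scalar.

The individual ingredients are known. The Chebyshev polynomial is the one used in \cite{lizhu}, following \cite{musco,drineas}. The matrix $H$ in \eqref{eq:H} and the constant $k/(p-1)$ come from the range finder analysis of Halko, Martinsson and Tropp \cite[Theorems 9.1 and 10.5]{halko}. For the trace alone, our structural and expectation bounds amount to their Frobenius norm argument applied to $A^{1/2}$; compare \cite{gittens,drineas,tw}. Schur complements are used for the range finder in \cite[Section 11]{mt}. The distribution in Lemma \ref{lem:gauss} is Hotelling's \cite{hotelling}, and we include its standard derivation. Our contribution is the combination that reduces all the bounds of \cite{lizhu} to this one distribution.

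Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} recalls the algorithm, states the error bounds, deduces those of \cite{lizhu}, and gives the proofs. Section \ref{sec:end} contains some closing remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}\label{sec:assume}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $A\in\F^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Fix $1\le k<n$ with $\lambda_k>\lambda_{k+1}>0$; positivity is needed for the bounds of \cite{lizhu} to be defined. Write
\[
A=U_1\Lambda_1U_1^*+U_2\Lambda_2U_2^*,\qquad
\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad
\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),
\]
where $(U_1,U_2)\in\F^{n\times n}$ is unitary.

Let $l=k+p$ with $p\ge0$, and let $\Omega\in\F^{n\times l}$ be Gaussian over the same field $\F$. This means that its entries, or their real and imaginary parts if $\F=\mathbb{C}$, are independent $N(0,1)$ variables. The scaling of $\Omega$ is immaterial. By unitary invariance,
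\[
\hO_1=U_1^*\Omega,\qquad \hO_2=U_2^*\Omega
\]
are independent Gaussian matrices, a property on which the analysis in \cite{saibaba,lizhu} also relies. Almost surely $\hO_1$ has rank $k$, and then $\hO_1^\dagger=\hO_1^*(\hO_1\hO_1^*)^{-1}$ is a right inverse. We set
\[
F=\hO_2\hO_1^\dagger,\qquad \xi_j=\sum_{i=1}^k|F_{ji}|^2\quad(k<j\le n).
\]
Here and below, rows and columns that correspond to $\Lambda_2$ are numbered $k+1,\dots,n$.

\subsection{Chebyshev polynomials}

Let $q\ge1$. The Chebyshev polynomial $T_{q-1}$ satisfies $T_{q-1}(\cos t)=\cos((q-1)t)$ and $T_{q-1}(\cosh t)=\cosh((q-1)t)$. It is therefore bounded by $1$ in modulus on $[-1,1]$, and it is nondecreasing and at least $1$ on $[1,\infty)$. Define
\[
f(x)=T_{q-1}\Big(\frac{2x-\lambda_{k+1}}{\lambda_{k+1}}\Big),\qquad
\phi(x)=xf(x),\qquad
\rho=\frac{\lambda_{k+1}}{\lambda_k}\,T_{q-1}^{-2}\Big(\frac{2\lambda_k-\lambda_{k+1}}{\lambda_{k+1}}\Big).
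\]
For $i\le k<j$ we have $|f(\lambda_j)|\le1\le f(\lambda_k)\le f(\lambda_i)$. Hence $\phi(\Lambda_1)$ is invertible and
\begin{equation}\label{eq:cheb}
\frac{\lambda_jf(\lambda_j)^2}{\lambda_if(\lambda_i)^2}\le\rho\qquad(i\le k<j).
\end{equation}

\subsection{Standard facts}

We write $M\preceq N$ if $N-M$ is positive semi-definite. We use the following textbook facts \cite{horn}.
\begin{enumerate}
\item The determinant of a block matrix is the determinant of an invertible leading block times that of its Schur complement. If the matrix is positive semi-definite, so is the Schur complement.
\item If $0\preceq M\preceq N$, then $\det(I+M)\le\det(I+N)$.
\item $ZZ^*$ and $Z^*Z$ have the same nonzero eigenvalues, with multiplicities.
\item If $M\succeq0$, then $\det M\le\prod_jM_{jj}$ (Hadamard's inequality).
\end{enumerate}
For a chi-squared variable with $d$ degrees of freedom, integration of the density gives
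\begin{equation}\label{eq:chi}
\E[\chi_d^2]=d,\qquad \E[1/\chi_d^2]=\frac1{d-2}\quad(d>2),\qquad
\E\big[e^{\theta\chi_d^2/2}\big]=(1-\theta)^{-d/2}\quad(\theta<1).
\end{equation}

\section{Algorithm and error analysis}\label{sec:main}

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{The block Krylov estimator of Li and Zhu \cite{lizhu}}\label{alg}
\KwIn{$A$ and $\Omega$ as in Section \ref{sec:assume}; depth $q\ge1$.}
\KwOut{The compression $T$.}
1. Form $K_q=(A\Omega,A^2\Omega,\dots,A^q\Omega)$\;
2. Find a matrix $Q$ whose columns are an orthonormal basis of $\operatorname{range}(K_q)$\;
3. Return $T=Q^*AQ$.
\end{algorithm}

\medskip
Unlike \cite{lizhu}, we do not require $K_q$ to have full column rank. The errors of the two estimators are
\[
E_t=\Tr(A)-\Tr(T),\qquad E_d=\log\det(I+A)-\log\det(I+T).
\]

\subsection{Error bounds}\label{sec:bounds}

\begin{theorem}[Expectation bounds]\label{thm:exp}
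Suppose that $p\ge2$, and put $c_e=k/(p-1)$. The errors of Algorithm \ref{alg} satisfy
\[
0\le\E[E_t]\le(1+\rho c_e)\Tr(\Lambda_2),\qquad
0\le\E[E_d]\le\log\det\big(I+(1+\rho c_e)\Lambda_2\big).
\]
\end{theorem}

\begin{theorem}[Concentration bounds]\label{thm:conc}
Suppose that $p\ge0$ and $0<\delta\le1$, and put
\[
c_\delta=\frac{e(l+1)}{p+1}\Big(\frac{n-k}{\delta}\Big)^{\frac2{p+1}}.
\]
With probability at least $1-\delta$, the errors of Algorithm \ref{alg} satisfy both
\[
0\le E_t\le(1+\rho c_\delta)\Tr(\Lambda_2)\quad\text{and}\quad
0\le E_d\le\log\det\big(I+(1+\rho c_\delta)\Lambda_2\big).
\]
\end{theorem}

These two theorems contain the main results of Li and Zhu, which read as follows.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{lizhu}}]\label{thm:lz}
Suppose that $p\ge2$ and $0<\delta\le1$. Put $\mu=\sqrt{n-k}+\sqrt l$ and
\begin{align*}
C_{ge}&=\frac{p+1}{p-1}(\mu+\sqrt2)^2\Big(\frac1{2\pi(p+1)}\Big)^{\frac1{p+1}}\Big(\frac{e\sqrt l}{p+1}\Big)^2,\\
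C_g&=\Big(\mu+\sqrt{2\log(2/\delta)}\Big)^2\Big(\frac2\delta\Big)^{\frac2{p+1}}\Big(\frac{e\sqrt l}{p+1}\Big)^2.
\end{align*}
Then
\[
0\le\E[E_t]\le(1+\rho C_{ge})\Tr(\Lambda_2),\qquad
0\le\E[E_d]\le\log\det(I+\rho C_{ge}\Lambda_2)+\log\det(I+\Lambda_2),
\]
and, with probability at least $1-\delta$,
\[
0\le E_t\le(1+\rho C_g)\Tr(\Lambda_2),\qquad
0\le E_d\le\log\det(I+\rho C_g\Lambda_2)+\log\det(I+\Lambda_2).
\]
\end{theorem}

\begin{proof}[Deduction from Theorems \ref{thm:exp} and \ref{thm:conc}]
Since $1+(1+\varepsilon)\lambda\le(1+\varepsilon\lambda)(1+\lambda)$ for $\varepsilon,\lambda\ge0$, it suffices to compare the constants. Note that $\mu^2\ge(n-k)+l$ and $l\ge p+1\ge3$. As $2\pi x\le e^x$ for $x\ge3$, the last two factors in
\begin{equation}\label{eq:Cge}
C_{ge}=\frac l{p-1}\cdot\frac{(\mu+\sqrt2)^2}{p+1}\cdot\frac{e^2}{(2\pi(p+1))^{1/(p+1)}}
\end{equation}
are at least $1$, so $c_e\le C_{ge}$. Next, Bernoulli's inequality gives
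$(n-k)^{2/(p+1)}\le1+\frac{2(n-k)}{p+1}\le\frac{2\mu^2}{p+1}$,
and $2(l+1)\le el$ because $l\ge3$. Therefore
\[
c_\delta\le\frac{e^2l\mu^2}{(p+1)^2}\,\delta^{-\frac2{p+1}}\le C_g.\qedhere
\]
\end{proof}

Table \ref{tab} evaluates the constants for the parameters of the comparison in \cite[Section 3.2]{lizhu}.

\begin{table}[h]
\centering
\caption{Rounded constants for $n=3000$, $k=30$, $p=10$ and $\delta=0.01$}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Expectation & Concentration\\
\midrule
Theorem \ref{thm:lz} & $7.9\times10^3$ & $2.6\times10^4$\\
Theorems \ref{thm:exp} and \ref{thm:conc} & $3.3$ & $1.0\times10^2$\\
\bottomrule
\end{tabular}
\end{table}

The form $\log\det(I+(1+\varepsilon)\Lambda_2)$ is also no larger than the form $(1+\varepsilon)\log\det(I+\Lambda_2)$ of \cite{pk,pmm}. When $\varepsilon>1$, the latter cannot yield Theorem \ref{thm:lz} for all $A$. Indeed, replacing $A$ by $sA$ leaves $\rho$ and relative trace errors unchanged. As $s\to\infty$, that form grows like $(1+\varepsilon)r\log s$, where $r=\operatorname{rank}(\Lambda_2)$. The bounds of Theorem \ref{thm:lz} grow like $2r\log s$, and ours like $r\log s$.

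\subsection{Proofs of Theorems \ref{thm:exp} and \ref{thm:conc}}

We first bound both errors in terms of the numbers $\xi_j$, and then find the distribution of $\xi_j$.

\subsubsection{Structural bounds for both estimators}

\begin{theorem}\label{thm:struct}
For every $\Omega$ with $\operatorname{rank}(\hO_1)=k$,
\[
0\le E_t\le\sum_{j>k}\lambda_j(1+\rho\xi_j),\qquad
0\le E_d\le\sum_{j>k}\log\big(1+\lambda_j(1+\rho\xi_j)\big).
\]
\end{theorem}

\begin{proof}
If $Q$ is square, both errors vanish. Otherwise complete $Q$ to a unitary matrix $(Q,W)$ and write
\[
(Q,W)^*A\,(Q,W)=\begin{pmatrix}T&C\\C^*&S\end{pmatrix},\qquad S=W^*AW.
\]
Then $\det(I+A)=\det(I+T)\det(I+R)$ with $R=S-C^*(I+T)^{-1}C\preceq S$. Also $R\succeq0$, because $R$ is a Schur complement in
$\left(\begin{smallmatrix}I+T&C\\C^*&S\end{smallmatrix}\right)\succeq0$. Thus
\begin{equation}\label{eq:S}
0\le E_t=\Tr(S),\qquad 0\le E_d\le\log\det(I+S),
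\end{equation}
the last bound being Fischer's inequality.

The columns of $\phi(A)\Omega$ lie in $\operatorname{range}(K_q)$, so
\[
0=W^*\phi(A)\Omega=W^*U_1\phi(\Lambda_1)\hO_1+W^*U_2\phi(\Lambda_2)\hO_2 .
\]
Multiplying on the right by $\hO_1^\dagger\phi(\Lambda_1)^{-1}$ gives
\begin{equation}\label{eq:H}
W^*U_1=-W^*U_2H,\qquad H=\phi(\Lambda_2)F\phi(\Lambda_1)^{-1}.
\end{equation}
Substitute this into $S=W^*(U_1\Lambda_1U_1^*+U_2\Lambda_2U_2^*)W$ to get
\[
S=(W^*U_2)B(W^*U_2)^*,\qquad B=\Lambda_2+H\Lambda_1H^*.
\]
Since $\|W^*U_2\|_2\le1$, the matrix $Z=W^*U_2B^{1/2}$ satisfies $ZZ^*=S$ and $Z^*Z\preceq B$. With Hadamard's inequality, this gives
\begin{equation}\label{eq:B}
\Tr(S)\le\sum_{j>k}B_{jj},\qquad \det(I+S)\le\det(I+B)\le\prod_{j>k}(1+B_{jj}).
\end{equation}
Finally, by \eqref{eq:cheb},
\[
B_{jj}=\lambda_j+\lambda_j\sum_{i\le k}\frac{\lambda_jf(\lambda_j)^2}{\lambda_if(\lambda_i)^2}\,|F_{ji}|^2\le\lambda_j(1+\rho\xi_j).
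\]
Inserting this into \eqref{eq:B} and \eqref{eq:S} proves the theorem.
\end{proof}

\subsubsection{Probabilistic bounds}

Let $\beta=1$ if $\F=\mathbb{R}$ and $\beta=2$ if $\F=\mathbb{C}$.

\begin{lemma}[Hotelling's distribution]\label{lem:gauss}
Each $\xi_j$ is distributed as $X/Y$, where $X\sim\chi^2_{\beta k}$ and $Y\sim\chi^2_{\beta(p+1)}$ are independent.
\end{lemma}

\begin{proof}
Let $\omega^*$ be row $j$ of $\hO_2$, and put $M=\hO_1\hO_1^*$ and $g=M^{-1/2}\hO_1\omega$. Then
\[
\xi_j=\|M^{-1}\hO_1\omega\|_2^2=g^*M^{-1}g.
\]
The matrix $M^{-1/2}\hO_1$ has orthonormal rows and is independent of $\omega$. Hence $g$ is a Gaussian vector in $\F^k$ independent of $\hO_1$, and $X=\|g\|_2^2\sim\chi^2_{\beta k}$. The law of $M$ is invariant under unitary conjugation over $\F$. So, given $g$, the variable $Y=X/\xi_j$ has the law of $1/(M^{-1})_{11}$; in particular it is independent of $X$. Since $M$ is the Gram matrix of the rows of $\hO_1$, the number $1/(M^{-1})_{11}$ is the squared distance from the first row to the span of the others. This span is independent of the first row and has codimension $l-(k-1)=p+1$. Thus $Y\sim\chi^2_{\beta(p+1)}$.
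\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
By Lemma \ref{lem:gauss} and \eqref{eq:chi}, $\E[\xi_j]=\beta k/(\beta(p+1)-2)\le c_e$. Take expectations in Theorem \ref{thm:struct}, applying Jensen's inequality to each logarithm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Let $\theta=(p+1)/(l+1)<1$, so that $(1-\theta)^{-k}=(1+\frac{p+1}k)^k\le e^{p+1}$. By Lemma \ref{lem:gauss}, Markov's inequality and \eqref{eq:chi},
\begin{align*}
\mathbb{P}[\xi_j>c_\delta]\le\E\big[e^{\theta(X-c_\delta Y)/2}\big]
&=\big[(1-\theta)^{-k}(1+\theta c_\delta)^{-(p+1)}\big]^{\beta/2}\\
&\le\Big(\frac e{\theta c_\delta}\Big)^{\beta(p+1)/2}
=\Big(\frac\delta{n-k}\Big)^\beta\le\frac\delta{n-k}.
\end{align*}
By the union bound, with probability at least $1-\delta$ we have $\xi_j\le c_\delta$ for all $j>k$. On this event Theorem \ref{thm:struct} gives both bounds.
\end{proof}

\begin{remark}
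The structural bounds \cite[Theorems 3.5 and 3.6]{lizhu} were not needed, but they also follow. Those involving $\|F\|_2^2$ come from Theorem \ref{thm:struct} and $\xi_j\le\|F\|_2^2$. For the remaining one, put $W_i=W^*U_i$. By \eqref{eq:H}, $W_1\Lambda_1=-W_2\Lambda_2f(\Lambda_2)Ff(\Lambda_1)^{-1}$, so
\[
E_t=\Tr(W_1\Lambda_1W_1^*+W_2\Lambda_2W_2^*)=\Tr(\Lambda_2N),\qquad
N=\big(W_2^*-f(\Lambda_2)Ff(\Lambda_1)^{-1}W_1^*\big)W_2 .
\]
Hence $E_t\le\|N\|_2\Tr(\Lambda_2)\le\big(1+\|F\|_2/f(\lambda_k)\big)\Tr(\Lambda_2)$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have derived the expectation and concentration bounds of Li and Zhu, with smaller constants, from the diagonal of $\Lambda_2+H\Lambda_1H^*$ and one scalar distribution.

The Krylov space entered only through the fact that it contains the columns of $\phi(A)\Omega$ for a polynomial satisfying \eqref{eq:cheb}. The proof therefore applies to every larger space, such as the augmented spaces of \cite{matti}. With $f(x)=x^{q-1}$ and $\rho=(\lambda_{k+1}/\lambda_k)^{2q-1}$, it also applies to $\operatorname{range}(A^q\Omega)$ and gives the Gaussian bounds for subspace iteration in \cite[Theorems 1 and 2]{saibaba}. The constant $C_{ge}$ there has exponent $2/(p+1)$ in the last factor of \eqref{eq:Cge}, and that factor is still at least $1$.

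\end{document}
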